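\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}
\newtheorem{example}[theo]{Example}

\def\R{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\cG{\mathcal{G}}
\def\eps{\varepsilon}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\co}{co}

\begin{document}

\title{Lower Bounds on the Tolerance Lost by Bishop--Phelps Scalarization of $\eps$-Efficient Points with Respect to Co-Radiant Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Garc\'ia-Casta\~no and Melguizo-Padial gave a sufficient condition for $\eps$-efficiency based on the functions $f+\alpha\|\cdot\|$, and asked whether it reaches every $\eps$-efficient point. We show that it does not, and we estimate the larger tolerance that it needs. Our co-radiant sets stay away from the origin and generate a closed convex cone with a bounded base.

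In the first part, the co-radiant set is closed and convex, and the feasible sets are finite and uniformly bounded. In every fixed equivalent norm, the worst-case tolerance is at least a multiple of an explicit modulus $\omega(\eps)$. If the cone is finitely generated or the norm is strictly convex, the tolerance either has exactly this order or does not tend to zero. For $\{x\in\R^n_+: x_1\cdots x_n\ge1\}$, the best order over all norms is $\eps^{1/n}$.

In the second part, convexity is dropped. A loss factor $M$ on three-point sets implies a factor of at most $M^{\lceil\log_2N\rceil}$ on sets of $N+1\ge3$ points. This is optimal when $N$ is a power of two. The factor remains $M$ unless the cone is generated by a face of the unit ball.
\end{abstract}

\section{Introduction}

Many notions of approximate solution in vector optimization are particular cases of $\eps$-efficiency with respect to a co-radiant set $\cC$, introduced by Guti\'errez, Jim\'enez and Novo \cite{GJN}. Following the conic scalarization of Kasimbeyli \cite{K}, the authors of \cite{SPKB} studied these solutions in finite dimensions by means of the sublinear functions $p_{f,\alpha}=f+\alpha\|\cdot\|$. Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM} extended this approach to normed spaces. Their Theorem 5.5 shows that the solutions of certain scalar problems are $\eps$-efficient, and just before it they ask whether all $\eps$-efficient points arise in that way. Their Theorem 5.11 is a partial converse, which enlarges $\cC$ and assumes a strict separation property.

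Later work obtains more by changing the scalarizing functions. An exact scalarization built from the radial profile of $\cC$ is given in \cite{GM2}, and further families of separating functions appear in \cite{GM3}. The quality of scalarizations has also been measured, in terms of multiplicative approximation sets, in \cite{HHRT}. We know of no earlier estimate of the tolerance lost by the functions $p_{f,\alpha}$.

A single counterexample to the question in \cite{GM} would leave two remedies open: replacing $\eps$ by a multiple of $\eps$, or choosing a better norm. We show that these remedies can fail even together. For closed convex $\cC$, and under the standing assumptions of Section \ref{s2}, Theorem \ref{rate} bounds the required tolerance from below by a modulus $\omega(\eps)$ whose order is the same in all equivalent norms. For finitely generated cones and for strictly convex norms, the bound is attained up to a constant on uniformly bounded finite sets, unless the tolerance does not tend to zero at all.

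For the set $\{(x,y):x>0,\ y\ge 1/x\}$ of \cite[Example 4.7]{GM}, the best order over all norms is $\sqrt\eps$. Other planar sets give arbitrarily slow rates, and for $(1,1,0)+\R^3_+$ no norm gives convergence. These lower bounds use feasible sets of only three points. Theorem \ref{growth}, which does not assume convexity, determines how much worse larger finite sets can be.

Section \ref{s2} fixes the notation and defines the loss of tolerance. Section \ref{s3} expresses this loss through a superlinear function on $X\times\R$ and derives the restrictions that convergence imposes on $\cC$. Section \ref{s4} treats the dependence on $\eps$, and Section \ref{s5} the dependence on the number of points.

\section{Notation and Terminology}\label{s2}

Let $X$ be a real normed space with dual $X^*$, closed unit ball $B_X$ and unit sphere $S_X$. A non-empty set $\cC\subset X$ is co-radiant if $t\cC\subset\cC$ for all $t\ge1$. We write $\cC(\eps):=\eps\cC$ and $d_\cC:=\inf_{c\in\cC}\|c\|$. The letter $P$ denotes the closed convex cone generated by $\cC$.

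\emph{Throughout, $\cC$ is co-radiant, $d_\cC>0$, and $P$ has a bounded base, that is, some $f\in X^*$ satisfies $f\ge\|\cdot\|$ on $P$.} The hypotheses of \cite[Theorem 5.5]{GM} imply these conditions, and an equivalent renorming preserves them.

A point $x_0\in A\subset X$ is $\eps$-efficient, written $x_0\in AE(A,\cC,\eps)$, if $x_0-x\notin\cC(\eps)$ for all $x\in A$. For $t,\lambda>0$, let $\cC^{a\#}_\lambda(t)$ be the set of pairs $(f,\alpha)\in X^*\times(0,\infty)$ such that $f-\alpha\|\cdot\|>\lambda$ on $\cC(t)$. The set $\cC^{a*}_\lambda(t)$ is defined with $\ge$ in place of $>$. We omit $\alpha=0$, for which the Bishop--Phelps co-radiant sets of \cite{GM} are not defined.

\begin{defi}\label{reached}
A point $x_0\in A$ is \emph{reached at tolerance} $t>0$ if there are $\lambda>0$ and $(f,\alpha)\in\cC^{a\#}_\lambda(t)$ such that $p_{f,\alpha}(x-x_0)\ge-\lambda$ for all $x\in A$. The infimum of these $t$ is denoted by $\sigma(A,x_0)$.
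\end{defi}

By \cite[Proposition 5.3]{GM}, this is exactly the sufficient condition for $t$-efficiency in \cite[Theorem 5.5(i)]{GM}. For $N\ge1$ we set
\begin{align*}
\tau_N(\eps)&:=\sup\{\sigma(A,x_0): x_0\in AE(A,\cC,\eps),\ |A|\le N+1,\ A\subset x_0+B_X\},\\
L_N&:=\sup\{\sigma(A,x_0)/\eps:\eps>0,\ x_0\in AE(A,\cC,\eps),\ |A|\le N+1\},
\end{align*}
and $\tau_\infty:=\sup_N\tau_N$, $L_\infty:=\sup_NL_N$. We call the norm \emph{consistent} for $\cC$ if $\tau_2(\eps)\to0$ as $\eps\to0$. Since $\tau_2$ is non-decreasing, the alternative is $\inf_\eps\tau_2(\eps)>0$. Since $\tau_2(\eps)\le L_2\eps$, the norm is consistent whenever $L_2<\infty$.

The Minkowski cogauge of $\cC$ (see \cite{R,GM2}) and its zero set in $P$ are
\[
\varphi(x):=\sup\big(\{0\}\cup\{t>0:x\in\cC(t)\}\big),\qquad Z:=\{x\in P:\varphi(x)=0\}.
\]
The function $\varphi$ is positively homogeneous, vanishes outside $P$, and satisfies $\varphi\le\|\cdot\|/d_\cC$. Moreover,
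\[
\varphi(x)<\eps\ \Rightarrow\ x\notin\cC(\eps)\ \Rightarrow\ \varphi(x)\le\eps.
\]

The norm is \emph{additive on} $P$ if $\|x+y\|=\|x\|+\|y\|$ for all $x,y\in P$. For a strictly convex norm, this happens only when $P$ is a ray. The cone $P$ is \emph{facial} if $P\cap S_X$ is a face, that is, a convex extremal subset, of $B_X$. The norm is additive on every facial cone. The positive cone of $\ell_1$ is facial.

\section{Preliminary Results on Reached Points and Consistent Norms}\label{s3}

Consider the convex set of superlinear functions
\[
\cG:=\{g=f-\alpha\|\cdot\| : f\in X^*,\ \alpha>0,\ g>1\text{ on }\cC\}.
\]
It is non-empty: if $f\ge\|\cdot\|$ on $P$, then $k(2f-\|\cdot\|)\in\cG$ for $k>1/d_\cC$. Each $g\in\cG$ satisfies $g\ge\varphi\ge0$ on $P$. Our first lemma normalizes Definition \ref{reached} and shows that part (ii) of \cite[Theorem 5.5]{GM} produces no further points.

\begin{lemma}\label{normal}
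Let $x_0\in A\subset X$ and $t>0$.
\begin{itemize}
\item[(i)] The point $x_0$ is reached at tolerance $t$ if and only if some $g\in\cG$ satisfies $g(x_0-x)\le t$ for all $x\in A$.
\item[(ii)] Suppose that $(f,\alpha)\in\cC^{a*}_\lambda(t)$ and $x_1\in A$ satisfy $p_{f,\alpha}(x-x_1)\ge-\lambda$ for all $x\in A$, and that $p_{f,\alpha}(x_0-x_1)<0$. Then $x_0$ is reached at tolerance $t$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The two conditions correspond under $g=(t/\lambda)(f-\alpha\|\cdot\|)$.

(ii) Put $\lambda':=\max\{\lambda+p_{f,\alpha}(x_0-x_1),\lambda/2\}\in(0,\lambda)$. Then $(f,\alpha)\in\cC^{a\#}_{\lambda'}(t)$, and for all $x\in A$,
\[
p_{f,\alpha}(x-x_0)\ge p_{f,\alpha}(x-x_1)-p_{f,\alpha}(x_0-x_1)\ge-\lambda'.\qedhere
\]
\end{proof}

We now linearize the members of $\cG$ by the usual passage to the epigraph of the norm. Put
\[
E:=\{(x,s)\in X\times\R:s\ge\|x\|\},\qquad \hat x:=(x,\|x\|),\qquad h(x,s):=s,
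\]
and $\hat P:=\{\hat x:x\in P\}$. Then $\bd E=\{\hat x:x\in X\}$. Since $B_X\times\{1\}$ is a base of $E$, the cone $P$ is facial if and only if $\hat P$ is a face of $E$. Define
\[
\Phi(x,s):=\inf\{f(x)-\alpha s: f-\alpha\|\cdot\|\in\cG\}\in[-\infty,\infty),
\]
and let $\Psi:=\max\{\Phi,0\}$ and $Q:=\{q:\Phi(q)\ge0\}$. The function $\Phi$ is superadditive, positively homogeneous, upper semicontinuous, and non-increasing in $s$. Hence $Q$ is a closed convex cone. Note also that $(0_X,1)\notin Q$ and that $\varphi(x)\le\Psi(\hat x)$ for all $x\in X$.

\begin{lemma}\label{basic}
The following assertions hold.
\begin{itemize}
\item[(i)] $\hat x\in Q$ if and only if $x\in P$.
\item[(ii)] If the norm is additive on $P$, then $Q\cap E=\hat P$.
\item[(iii)] If $\cC$ is closed and convex, then $\Phi(\hat x)=\varphi(x)$ for $x\in P$. In that case $\varphi$ is superadditive and upper semicontinuous on $P$.
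\item[(iv)] $\sigma(\{0_X,-y_1,\dots,-y_N\},0_X)=\sup\{\Psi(q):q\in\co\{\hat y_1,\dots,\hat y_N\}\}$ for all $y_1,\dots,y_N\in X$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $g_0\in\cG$.

(i) If $x\in P$, then $g(x)\ge0$ for all $g\in\cG$. If $x\notin P$, take $f\in X^*$ with $f\ge0$ on $P$ and $f(x)<0$. Then $g_0+tf\in\cG$ for all $t>0$, so $\Phi(\hat x)=-\infty$.

(ii) The set $Q':=\{(x,s):x\in P,\ s\le\|x\|\}$ is a closed convex cone. If $q\notin Q'$, some continuous functional $(x,s)\mapsto f(x)-\beta s$ is non-negative on $Q'$ and negative at $q$. Here $\beta\ge0$, because $(0_X,-1)\in Q'$. Thus $g_0+t(f-\beta\|\cdot\|)\in\cG$ for all $t>0$, and $\Phi(q)=-\infty$. Consequently $Q\cap E\subset Q'\cap E=\hat P$. The reverse inclusion follows from (i).

(iii) Let $x\in P$ and $t>\varphi(x)$. As $x/t\notin\cC$, there is $f\in X^*$ with $f(x/t)<\inf_\cC f$. Being bounded below on a co-radiant set, $f$ is non-negative on $\cC$, and hence on $P$. So $\inf_\cC f>0$, and we may assume that $\inf_\cC f=1$. Then $f+\eta g_0\in\cG$ for all $\eta>0$, which gives $\Phi(\hat x)\le f(x)<t$. Therefore $\varphi=\inf_{g\in\cG}g$ on $P$, and the last statement follows.

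(iv) By Lemma \ref{normal}, the left side is $\max\{m,0\}$, where $m:=\inf_{g\in\cG}\max_ig(y_i)$. Clearly $\Phi\le m$ on the convex hull. Suppose that $m>0$. The convex set $\{(g(y_i))_i:g\in\cG\}\subset\R^N$ does not meet $(-\infty,m)^N$. Separating these sets gives $t_i\ge0$ with $\sum t_i=1$ and $\sum t_ig(y_i)\ge m$ for all $g\in\cG$. Hence $\Phi(\sum t_i\hat y_i)\ge m$.
\end{proof}

By (iv),
\begin{equation}\label{tau}
\tau_N(\eps)=\sup\{\Psi(q):q\in\co\{\hat y_1,\dots,\hat y_N\},\ y_i\in B_X\setminus\cC(\eps)\}.
\end{equation}
Likewise, $L_N$ is the supremum of $\Psi$ over the convex combinations of $N$ points $\hat y_i$ with $y_i\notin\cC$. Consequently, for $0\le L<\infty$,
\begin{equation}\label{LN}
L_N\le L\iff\Psi\Big(\sum_{i=1}^N\hat x_i\Big)\le L\sum_{i=1}^N\varphi(x_i)\quad\text{for all }x_1,\dots,x_N\in X.
\end{equation}
For $\Rightarrow$, take $r_i>\varphi(x_i)$, the points $y_i=x_i/r_i$, and weights proportional to $r_i$. For $\Leftarrow$, use that $\varphi\le1$ outside $\cC$. In particular, $L_N\ge1$.

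If $x,y\in rB_X$ and $\varphi(x),\varphi(y)<r\eps$, then \eqref{tau} gives $\Psi(\hat x+\hat y)\le2r\tau_2(\eps)$. So, for a consistent norm and bounded sequences $(x_k)$ and $(y_k)$,
\begin{equation}\label{cons}
\varphi(x_k)\to0\ \text{ and }\ \varphi(y_k)\to0\quad\Longrightarrow\quad\Psi(\hat x_k+\hat y_k)\to0.
\end{equation}
We shall also apply \eqref{cons} to constant sequences. The next lemma allows us to pass from pairs of points to arbitrary finite families.

\begin{lemma}\label{complement}
Assume that the norm is consistent.
\begin{itemize}
\item[(i)] The set $E\setminus Q$ is closed under addition, and hence convex.
\item[(ii)] If the norm is not additive on $P$, there is $f_0\in X^*$ such that $Q\cap E=\{(x,s)\in E:s\le f_0(x)\}$. The function $w:=f_0-\|\cdot\|$ takes a positive value, $P=\{w\ge0\}$, and $\bd P=\{w=0\}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We first show that $\hat x+\hat y\notin Q$ whenever $x,y\notin P$. Otherwise, take $c\in\cC$ and $\delta>0$ so small that $x':=x+\delta c\notin P$. Since $\|x'\|\le\|x\|+\delta\|c\|$, we get
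\[
\Phi(\widehat{x'}+\hat y)\ge\Phi(\hat x+\hat y+\delta\hat c)\ge\delta.
\]
As $\varphi(x')=\varphi(y)=0$, this contradicts \eqref{cons}.

Now let $q_1,q_2\in E\setminus Q$ and suppose that $q:=q_1+q_2\in Q$. Since $h(q)>0$, there is a largest $s_i\ge0$ with $q_i-s_iq\in E$. This point lies in $\bd E$, so it equals some $\hat x_i$. We have $x_i\notin P$, for otherwise $q_i=\hat x_i+s_iq\in Q$. But $\hat x_1+\hat x_2=(1-s_1-s_2)q$, and applying $h$ shows that $1-s_1-s_2\ge0$. Thus $\hat x_1+\hat x_2\in Q$, contrary to the first paragraph.

(ii) By (i), the open set $U:=(\inte E)\setminus Q$ is convex, and it contains $(0_X,1)$. Separating it from the cone $Q$ gives a continuous linear functional $\Lambda$ with $\Lambda<0$ on $U$ and $\Lambda\ge0$ on $Q$. After scaling, $\Lambda(x,s)=f_0(x)-s$.

Choose $a,b\in P$ with $\|a+b\|<\|a\|+\|b\|$. Then $\hat a+\hat b\in Q\cap\inte E$. Hence $E\cap\{\Lambda\ge0\}$ is the closure of $(\inte E)\cap\{\Lambda\ge0\}$, which is contained in $Q$. This proves the formula for $Q\cap E$, and $P=\{w\ge0\}$ follows. The point $e:=a+b$ satisfies $w(e)>\Lambda(\hat a+\hat b)\ge0$. Finally, $\{w>0\}$ is open, while $w(x)=0$ implies $w(x-te)\le-tw(e)<0$ for all $t>0$. So $\bd P=\{w=0\}$.
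\end{proof}

The conclusion of (ii) says that $P$ is a Bishop--Phelps cone for the given norm. A related earlier result is the approximation by Bishop--Phelps cones obtained in \cite{K} under a separation property.

Suppose now that the norm is consistent and that $P$ is not facial. For $v\in E\setminus Q$, define
\[
D(q):=\max\{t\ge0:q+tv\in Q\},\qquad q\in Q\cap E.
\]
The maximum exists because $Q$ is a closed cone and $v\notin Q$. The function $D$ is positively homogeneous and superadditive. We fix $v$ so that $D(\hat e)>0$ for some $e\in P$, as follows.
\begin{itemize}
\item If the norm is not additive on $P$, take $v=(0_X,1)$. Then $D(\hat x)=w(x)$ for $x\in P$.
\item If the norm is additive on $P$, the convex cone $Q\cap E=\hat P$ is not a face of $E$. So there are $u\in E$ and $v\in E\setminus Q$ with $u+v\in Q$. Lemma \ref{complement}(i) forces $u\in Q$. Hence $u=\hat e$ with $e\in P$, and $D(\hat e)\ge1$.
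\end{itemize}

\begin{lemma}\label{depth}
Assume that the norm is consistent and that $P$ is not facial.
\begin{itemize}
\item[(i)] If $q_1,\dots,q_N\in E$ and $q:=\sum q_i\in Q$, then $D(q)\le\sum_{i:\,q_i\in Q}D(q_i)$. In particular, $D$ is additive on $Q\cap E$.
\item[(ii)] If $x,z\in P$ and $D(\hat z)<D(\hat x)$, there is $y\notin P$ such that
\[
\Psi(\hat z)\le\Psi(\hat x+\hat y)\quad\text{and}\quad\|y\|\le\|z\|+D(\hat x)h(v).
\]
\item[(iii)] For $z\in P$, the conditions $\varphi(z)=0$, $D(\hat z)=0$ and $\Psi(\hat z)=0$ are equivalent.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The set $I:=\{i:q_i\in Q\}$ is non-empty by Lemma \ref{complement}(i). Take $t_i>D(q_i)$ for $i\in I$. Then $q+(\sum_It_i)v$ is a sum of elements of $E\setminus Q$, so it is not in $Q$. Hence $D(q)<\sum_It_i$.

(ii) Put $a:=\hat x+D(\hat x)v\in Q\cap E$ and $b_\theta:=\hat z-\hat x+\theta a$ for $0\le\theta\le1$. The triangle inequality gives $b_0\notin\inte E$, whereas $b_1=\hat z+D(\hat x)v\in E\setminus Q$. So $b_\theta=\hat y$ for some $\theta$ and some $y\in X$. The identity $\hat y+(1-\theta)a=b_1$ shows that $y\notin P$ and $\|y\|\le h(b_1)$. Finally, $\Phi(\hat x+\hat y)=\Phi(\hat z+\theta a)\ge\Phi(\hat z)$.

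(iii) Suppose that $\varphi(z)=0$ and $D(\hat z)>0$. Take $c\in\cC$ and $s>0$ with $D(\hat c)<D(s\hat z)$. By (ii), there is $y\notin P$ with $1\le\Psi(\hat c)\le\Psi(s\hat z+\hat y)$, contradicting \eqref{cons}.

If $D(\hat z)=0$, apply (ii) with $x=e/k$. We obtain a bounded sequence of points $y_k\notin P$ with $\Psi(\hat z)\le\Psi(\hat e/k+\hat y_k)$. The right side tends to $0$ by \eqref{cons}. Lastly, $\Psi(\hat z)=0$ implies $\varphi(z)=0$.
\end{proof}

\section{Lower Bounds for the Tolerance in an Arbitrary Norm}\label{s4}

The following modulus measures how fast the cogauge grows away from its zero set:
\[
\omega(\eps):=\sup\{\varphi(z+\eps u):z\in Z\cap B_X,\ u\in P\cap B_X\},\qquad0<\eps\le1.
\]
It is positive and finite. By homogeneity,
\begin{equation}\label{omega}
\varphi(z+u)\le\max\{\|z\|,\|u\|/\eps\}\,\omega(\eps)\qquad(z\in Z,\ u\in P).
\end{equation}
Since $\varphi$, $P$ and $Z$ are unaffected by an equivalent renorming, \eqref{omega} shows that such a renorming changes $\omega$ only by bounded factors. The constants in this section may depend on $\cC$ and on the norm, but not on $\eps$.

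\begin{theo}\label{rate}
Let $\cC$ be closed and convex.
\begin{itemize}
\item[(i)] There is $c_1>0$ such that $\tau_2(\eps)\ge c_1\omega(\eps)$ for $0<\eps\le1$.
\item[(ii)] Assume that $P$ is finitely generated or that the norm is not additive on $P$; one of these holds if the norm is strictly convex. If the norm is consistent, there is $c_2$ such that
\[
c_1\omega(\eps)\le\tau_2(\eps)\le\tau_\infty(\eps)\le c_2\omega(\eps)\qquad(0<\eps\le1).
\]
\end{itemize}
\end{theo}

Two auxiliary results provide the upper bound. The first yields one scalarizing function for all feasible sets in $x_0+B_X$, finite or not.

\begin{lemma}\label{upper1}
Let $\cC$ be closed and convex. Suppose that $f_0\in X^*$, that $w:=f_0-\|\cdot\|$ takes a positive value, and that $P=\{w\ge0\}$ and $Z=\{w=0\}$. Then there is $c_2$ such that, for each $0<\eps\le1$, some $g_\eps\in\cG$ satisfies $g_\eps\le c_2\omega(\eps)$ on $B_X\setminus\cC(\eps)$. In particular, $\tau_\infty\le c_2\omega$.
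\end{lemma}
\begin{proof}
Fix $c\in\cC$ and put $K:=(\|f_0\|_*+1)\|c\|$. For $x\in P$ and $t:=w(x)/K$, we have $w(x-tc)\ge w(x)-tK=0$. Thus $x-tc\in P$, and superadditivity gives $\varphi(x)\ge\varphi(tc)\ge t$. As $w<0$ outside $P$, it follows that $w\le K\varphi$ on $X$.

Fix $e\in S_X$ with $w(e)>0$, and let $x\in P$. Since $w(x-te)\le w(x)-tw(e)$ for $t\ge0$, there is $t\in[0,w(x)/w(e)]$ such that $x-te\in Z$. By \eqref{omega},
\[
\varphi(x)\le\Big(\|x\|+\frac t\eps\Big)\omega(\eps)\le\Big(f_0(x)+\frac{w(x)}{\eps w(e)}\Big)\omega(\eps).
\]
Hence $g_\eps:=2\omega(\eps)\big(f_0+w/(\eps w(e))\big)$ belongs to $\cG$. If $y\in B_X\setminus\cC(\eps)$, then $w(y)\le K\eps$, and so $g_\eps(y)\le2\big(\|f_0\|_*+K/w(e)\big)\omega(\eps)$.
\end{proof}

\begin{lemma}\label{upper2}
Let $\cC$ be closed and convex. Suppose that $P$ is finitely generated, the norm is additive on $P$, and $Z$ is convex. If $P$ is facial or the norm is consistent, then $\tau_\infty\le c_2\omega$ on $(0,1]$ for some $c_2$.
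\end{lemma}
\begin{proof}
Let $e_1,\dots,e_k\in S_X$ generate $P$, and put $J:=\{j:\varphi(e_j)>0\}$. This set is non-empty, because $Z$ is convex and $Z\ne P$. Each $x\in P$ has a decomposition
\[
x=z+u,\qquad z\in Z,\qquad u=\sum_{j\in J}s_je_j,\quad s_j\ge0.
\]
Additivity of the norm gives $\|z\|\le\|x\|$ and $\|u\|=\sum s_j$. Superadditivity of $\varphi$ gives $\varphi(x)\ge\kappa\|u\|$, where $\kappa:=\min_J\varphi(e_j)$.

Let $q=\sum t_i\hat y_i$ be a convex combination with $t_i>0$ and $y_i\in B_X\setminus\cC(\eps)$. In estimating $\Psi(q)$ we may assume that $q\in Q$. By Lemma \ref{basic}, $q=\hat x$ with $x\in P\cap B_X$, and $\Psi(q)=\varphi(x)$. In view of \eqref{tau} and \eqref{omega}, it suffices to decompose $x$ with $\|u\|\le K\eps$, where $K$ depends only on $\cC$ and the norm.

If $P$ is facial, every $y_i$ lies in $P$. Decompose $y_i=z_i+u_i$, so that $\|u_i\|\le\eps/\kappa$, and take $z=\sum t_iz_i$ and $u=\sum t_iu_i$.

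If $P$ is not facial, the norm is consistent. By Lemma \ref{depth}, the function $y\mapsto D(\hat y)$ is additive on $P$ and vanishes exactly on $Z$. Let $\kappa_1>0$ and $\kappa_2$ be the minimum and the maximum of $D(\hat e_j)$ over $J$. Every decomposition $y=z+u$ as above then satisfies
\[
\kappa_1\|u\|\le D(\hat y)\le\kappa_2\|u\|\le\kappa_2\varphi(y)/\kappa.
\]
Lemma \ref{depth}(i) now gives $D(\hat x)\le\kappa_2\eps/\kappa$, so $K=\kappa_2/(\kappa\kappa_1)$ works.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
(i) We claim that there is $b\in P$ such that
\begin{equation}\label{key}
g(z+\eps u)\le g(z)+\eps g(u+b)\qquad(g\in\cG,\ z\in P,\ u\in P\cap B_X,\ \eps>0).
\end{equation}
If the norm is additive on $P$, take $b=0_X$. Otherwise, after scaling, there are $a_1,a_2\in P$ with $\|a_1\|+\|a_2\|-\|a_1+a_2\|=2$. Put $b:=a_1+a_2$. For $g=f-\alpha\|\cdot\|\in\cG$, we have $g(b)=g(a_1)+g(a_2)+2\alpha\ge2\alpha$. Therefore
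\begin{align*}
g(z+\eps u)&=g(z)+\eps g(u)+\alpha\big(\|z\|+\eps\|u\|-\|z+\eps u\|\big)\\
&\le g(z)+\eps g(u)+2\alpha\eps\le g(z)+\eps g(u+b),
\end{align*}
which proves the claim.

Choose $\gamma>0$ with $\gamma(1+\|b\|)<\min\{1,d_\cC\}$. Let $z\in Z\cap B_X$ and $u\in P\cap B_X$. The points $y_1:=z$ and $y_2:=\gamma\eps(u+b)$ lie in $B_X\setminus\cC(\eps)$, so $0_X$ is $\eps$-efficient in $\{0_X,-y_1,-y_2\}$. By \eqref{key}, every $g\in\cG$ satisfies
\[
\varphi(z+\eps u)\le g(z+\eps u)\le(1+1/\gamma)\max\{g(y_1),g(y_2)\}.
\]
Taking the infimum over $g$ and then the supremum over $z$ and $u$ gives $\omega(\eps)\le(1+1/\gamma)\tau_2(\eps)$.

(ii) If the norm is not additive on $P$, Lemmas \ref{complement}(ii) and \ref{depth}(iii) give $P=\{w\ge0\}$ and $Z=\{w=0\}=\bd P$. So Lemma \ref{upper1} applies. If the norm is additive on $P$, then \eqref{cons} gives $\varphi(z+z')\le\Psi(\hat z+\widehat{z'})=0$ for $z,z'\in Z$. So $Z$ is convex, and Lemma \ref{upper2} applies.
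\end{proof}

For the Pareto cone, we can now find the best order over all norms.

\begin{cor}\label{pareto}
Let $X=\R^n$ with $n\ge2$, and let $\cC$ be closed and convex with $P=\R^n_+$. A consistent norm exists if and only if $Z$ is convex or $Z=\bd\R^n_+$. In every consistent norm, $\tau_2$ and $\tau_\infty$ have the exact order $\omega$. In every other norm, they are bounded away from zero.
\end{cor}
\begin{proof}
Necessity was shown in the proof of Theorem \ref{rate}(ii). By that theorem, only sufficiency remains.

If $Z$ is convex, superadditivity of $\varphi$ shows that $Z$ is generated by the coordinate vectors that it contains. So $Z$ is closed in both cases. Compactness of $Z\cap B_X$ and upper semicontinuity of $\varphi$ on $P$ then give $\omega(\eps)\to0$.

If $Z$ is convex, apply Lemma \ref{upper2} to the $\ell_1$-norm. If $Z=\bd\R^n_+$, let $\|x\|$ be the sum of the $n-1$ largest of the numbers $|x_i|$. The function
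\[
w(x):=\sum_ix_i-\|x\|=\min_i|x_i|-2\sum_i\max\{-x_i,0\}
\]
equals $\min_ix_i$ on $\R^n_+$ and is negative elsewhere, so Lemma \ref{upper1} applies.
\end{proof}

\begin{example}\label{examples}
In the following cases $P=\R^n_+$, and we compute $\omega$ in the maximum norm.
\begin{itemize}
\item[(i)] Let $\cC=\{x\in\R^n_+:x_1\cdots x_n\ge1\}$, $n\ge2$. On $P$, $\varphi$ is the geometric mean. Thus $Z=\bd\R^n_+$ and $\omega(\eps)=(\eps(1+\eps)^{n-1})^{1/n}$. The best order of the tolerance over all norms is $\eps^{1/n}$. In particular, $L_2=\infty$ in every norm.

\item[(ii)] Let $\nu:[0,\infty)\to[0,1]$ be continuous and concave, with $\nu(0)=0$ and $\nu=1$ on $[1,\infty)$. Let $\cC=\{(x,y):x>0,\ y\ge0,\ x\nu(y/x)\ge1\}$. This set is closed, convex and co-radiant, and $Z=\bd\R^2_+$. Since $\varphi$ is non-decreasing in each variable on $P$,
\[
\nu(\eps)=\varphi(1,\eps)\le\omega(\eps)\le\max\{\varphi(1+\eps,\eps),\varphi(\eps,1+\eps)\}\le2\nu(\eps).
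\]
So every such $\nu$, however slowly it tends to zero, is the best order for some planar co-radiant set.

\item[(iii)] Let $\cC=(1,1,0)+\R^3_+$. Then $\varphi(x)=\min\{x_1,x_2\}$ on $P$, and $Z$ is neither convex nor equal to $\bd\R^3_+$. No norm on $\R^3$ is consistent.
\end{itemize}
\end{example}

The square-root loss already occurs for one fixed compact feasible set.

\begin{example}
Let $\cC=\{(x,y):x>0,\ y\ge1/x\}$ and
\[
A:=([-1,1]\times\{0\})\cup\{(s,-s):0\le s\le1\}.
\]
For $0<\eps\le1$, the point $x_\eps:=(\eps,0)$ is $\eps$-efficient, because $(\eps-s)s<\eps^2$ for all $s$. The set $x_\eps-A$ contains $y_1:=(1,0)$ and $y_2:=(\eps/2,\eps/2)$.

Fix any norm on $\R^2$. Take $r>0$ with $u:=(r,r)\in B_X$. With $b$ as in \eqref{key}, take $k>0$ such that $(k,k)-(u+b)\in P$. For every $g\in\cG$,
\[
\sqrt{r\eps}\le\varphi(y_1+\eps u)\le g(y_1)+\eps g(u+b)\le g(y_1)+2k\,g(y_2).
\]
Hence $\sigma(A,x_\eps)\ge\sqrt{r\eps}/(1+2k)$. For small $\eps$, this answers the question of \cite{GM} in the negative, whichever norm is chosen.
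\end{example}

Recall from \cite{GM} that $\cC$ admits a norm base if there is $r>0$ such that $rx/\|x\|\in\cC$ for all $x\in\cC$. This hypothesis is used in the separation theorems of \cite{GM}, but it is an obstacle to consistency. No convexity is needed here.

\begin{cor}
If $\cC$ admits a norm base and the norm is not additive on $P$, then $\inf_{\eps>0}\tau_2(\eps)>0$.
\end{cor}
\begin{proof}
Suppose that the norm is consistent, and take $w$ from Lemma \ref{complement}(ii) and $e$ with $w(e)>0$. By Lemma \ref{depth}(iii), $w(x)>0$ implies $\varphi(x)>0$. The norm base then gives $\varphi(x)\ge\|x\|/r$.

The cone $P$ is pointed and is not a ray, so $\dim X\ge2$ and there is $z\in\bd P\setminus\{0_X\}$. We have $w(z+te)>0$ for all $t>0$. Letting $t\to0$, upper semicontinuity of $\Phi$ yields $\Phi(\hat z)\ge\|z\|/r>0$. As $D(\hat z)=w(z)=0$, this contradicts Lemma \ref{depth}(iii).
\end{proof}

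\section{Optimal Bounds for the Loss Factor on Finite Sets}\label{s5}

We turn to the factors $L_N$. In this section, $\cC$ need not be closed or convex.

\begin{theo}\label{growth}
The following assertions hold.
\begin{itemize}
\item[(i)] If $P$ is not facial, then $L_N=L_2$ for all $N\ge2$.
\item[(ii)] If the norm is not additive on $P$ and $L_2<L<\infty$, a single $g\in\cG$ reaches every $\eps$-efficient point of every set $A\subset X$ at tolerance $L\eps$, for all $\eps>0$.
\item[(iii)] In all cases, $L_{jk}\le L_jL_k$ for $j,k\ge2$. Hence $L_N\le L_2^{\lceil\log_2N\rceil}$ for $N\ge2$.
\item[(iv)] If $\dim X=n$ with $2\le n<\infty$, then $L_\infty=L_n$.
\end{itemize}
\end{theo}
\begin{proof}
(i) and (ii). We may assume that $L_2<\infty$, so the norm is consistent. Put
\[
\mu:=\inf\{\varphi(x)/D(\hat x):x\in P,\ D(\hat x)>0\}.
\]
Let $x,z\in P$ with $D(\hat x)>0$, and let $s>D(\hat z)/D(\hat x)$. By Lemma \ref{depth}(ii) and \eqref{LN}, there is $y\notin P$ such that $\Psi(\hat z)\le\Psi(s\hat x+\hat y)\le L_2s\varphi(x)$. Taking the infimum over $s$ and $x$, we obtain
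\begin{equation}\label{sandwich}
\mu D(\hat z)\le\varphi(z)\le\Psi(\hat z)\le L_2\mu D(\hat z)\qquad(z\in P).
\end{equation}
Choosing $z\in\cC$ shows that $\mu>0$.

If the norm is not additive on $P$, then $D(\hat z)=w(z)$ on $P$, and $w<0$ outside $P$. For $L>L_2$, \eqref{sandwich} shows that $g:=L\mu w$ belongs to $\cG$ and that $g\le L\varphi$ on $X$. Hence $g\le L\eps$ outside $\cC(\eps)$. This proves (ii), and also (i) in this case.

If the norm is additive on $P$, consider $q=\sum_{i=1}^N\hat x_i\in Q$. By Lemma \ref{basic}(ii), $q\in\hat P$. Now \eqref{sandwich} and Lemma \ref{depth}(i) give
\[
\Psi(q)\le L_2\mu D(q)\le L_2\sum_{i:\,x_i\in P}\mu D(\hat x_i)\le L_2\sum_{i=1}^N\varphi(x_i).
\]
Since $\Psi=0$ outside $Q$, \eqref{LN} yields $L_N\le L_2$.

(iii) and (iv). By (i), we may assume that $P$ is facial. We may also assume that the constants on the right sides are finite. Let $q=\sum_{i=1}^N\hat x_i\in Q$. Since $Q\cap E=\hat P$ is a face of $E$, all $x_i$ lie in $P$.

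If $N=jk$, divide the $x_i$ into $j$ groups of $k$ elements, with sums $z_1,\dots,z_j$. By additivity of the norm, $\hat z_l$ is the sum of the $\hat x_i$ in the $l$-th group. Hence
\[
\Psi(q)\le L_j\sum_l\varphi(z_l)\le L_j\sum_l\Psi(\hat z_l)\le L_jL_k\sum_i\varphi(x_i).
\]
Since $L_N$ is non-decreasing in $N$, (iii) follows.

If $\dim X=n$, minimize $\sum t_i\varphi(x_i)$ subject to $t_i\ge0$ and $\sum t_ix_i=\sum x_i$. This linear program is feasible and bounded below, so it has an optimal solution with at most $n$ non-zero entries. For that solution, $q=\sum t_i\hat x_i$ by additivity. Therefore $\Psi(q)\le L_n\sum t_i\varphi(x_i)\le L_n\sum\varphi(x_i)$, which proves (iv).
\end{proof}

As a consequence, for a closed co-radiant set and finite feasible sets, three points decide the question of \cite{GM}.

\begin{cor}
Let $\cC$ be closed and $\eps>0$. If all $\eps$-efficient points of all sets with at most three points are reached at tolerance $\eps$, the same holds for all finite sets.
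\end{cor}
\begin{proof}
By homogeneity $L_2=1$, so $L_\infty=1$ by Theorem \ref{growth}(iii). Let $A$ be finite and $x_0\in AE(A,\cC,\eps)$. Since $\cC$ is closed, $x_0\in AE(A,\cC,\eps')$ for some $\eps'<\eps$. Thus $\sigma(A,x_0)<\eps$, and Lemma \ref{normal}(i) applies.
\end{proof}

\begin{example}
Let $\cC=(1,1)+\R^2_+$ in the Euclidean plane, so that $\varphi(x,y)=\min\{x,y\}$ on $P$. The function $w(x,y):=x+y-\sqrt{x^2+y^2}$ is negative outside $P$, and $w/\varphi$ has range $[2-\sqrt2,1)$ on $\inte P$. For $k>1/(2-\sqrt2)$, we have $kw\in\cG$ and $kw\le k\varphi$. Hence $L_\infty\le1/(2-\sqrt2)$.

This $w$ is the function of Lemma \ref{complement}(ii), because that function must vanish at $(1,0)$ and $(0,1)$. So \eqref{sandwich} gives $L_2\ge1/(2-\sqrt2)$. Therefore $L_N=1+1/\sqrt2$ for all $N\ge2$.
\end{example}

The grouping argument in Theorem \ref{growth}(iii), and the use of $\ell_p$ with $p<1$ as an extremal case, come from the theory of quasi-norms (see \cite{KPR}). The next example shows that the bound in (iii) is optimal whenever $N$ is a power of two.

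\begin{example}\label{ellp}
Fix $M>1$, and put $\theta:=\log_2M$ and $p:=1/(1+\theta)$. On the positive cone $X_+$ of $X=\ell_1$, define
\[
\rho(x):=\Big(\sum_{i\ge1}(2^{-i}x_i)^p\Big)^{1/p},\qquad\cC:=\{x\in X_+:\rho(x)\ge1\}.
\]
The function $\rho$ is continuous, concave, positively homogeneous, and bounded by a multiple of the norm. So $\cC$ is closed, convex and co-radiant, $d_\cC>0$, the cone $P=X_+$ is facial, and $\varphi=\rho$ on $P$.

If $\sum_{k=1}^N\hat y_k\in Q$, then all $y_k$ lie in $P$. Subadditivity of $\rho^p$ and H\"older's inequality give
\[
\Psi\Big(\sum_k\hat y_k\Big)=\rho\Big(\sum_ky_k\Big)\le\Big(\sum_k\rho(y_k)^p\Big)^{1/p}\le N^\theta\sum_k\rho(y_k).
\]
Equality holds for $y_k=2^ke_k$, where $e_k$ is the $k$-th coordinate vector. By \eqref{LN},
\[
L_N=N^{\log_2M}\qquad(N\ge1).
\]
Thus $L_2=M$ can be arbitrarily close to $1$ while $L_\infty=\infty$. The same construction in $\ell_1^n$, $n\ge2$, gives $L_N=\min\{N,n\}^\theta$. So the index $n$ in Theorem \ref{growth}(iv) cannot be lowered.
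\end{example}

\begin{remark}
Example \ref{ellp} also shows that Theorem \ref{rate}(ii) needs some hypothesis on $P$ or on the norm. In $\ell_1$ the norm is consistent and $Z=\{0_X\}$, so $\omega(\eps)$ is a multiple of $\eps$. For $\eps\le2^{-N}$, the points $y_k=\eps'2^ke_k$ with $\eps'<\eps$ give $\tau_N(\eps)\ge N^\theta\eps$. Hence $\tau_\infty(\eps)/\omega(\eps)\to\infty$. We have not determined the exact order of $\tau_\infty$ in general when the norm is additive on a cone that is not finitely generated.
\end{remark}

\begin{remark}
The necessary condition in \cite[Theorem 5.11]{GM} reaches, at tolerance $\eps$, the points of $AE(A,\cC_\delta(\eta),\eps)$, where $\cC_\delta$ is a co-radiant neighborhood of $\cC$. The same conclusion with $\cC$ in place of $\cC_\delta$ would give $L_2\le1/\eta$. For the sets in Example \ref{examples}(i) and (iii), this fails in every norm and for every $\eta>0$. For these sets, the enlargement of $\cC$ in that conclusion cannot be replaced by a rescaling.
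\end{remark}

\end{document}
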